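\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{cor}[prop]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[prop]{Definition}
\newtheorem{rmk}[prop]{Remark}
\newtheorem{assumption}[prop]{Hypothesis}
\newtheorem{example}[prop]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{HJB equation for an insider who controls the volatility,\\ without the semimartingale hypothesis}
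\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a controlled stochastic differential equation driven by a Brownian motion $B$. The controls are adapted to an arbitrary larger filtration $\bG$, in which $B$ need not be a semimartingale. The volatility is smooth and satisfies a controllability condition, which in the scalar case says that it depends on the control at every point. We prove that when $B$ ceases to be a $\bG$-semimartingale, the controller can bring the state close to any chosen point, in a short time and with probability close to one. Consequently, the value function over piecewise constant controls is the value of an ordinary It\^o problem killed at that moment, plus a term that does not depend on the state. This yields a verification theorem for every enlargement. We also prove a converse for costs that approach their infima at infinity, the terminal cost never attaining its own: an optimal control, in any class stable under switching, can exist only if $B$ is a $\bG$-semimartingale. This carries a theorem of Le\'on, Peralta and Rodr\'iguez from the linear wealth equation with quadratic cost to nonlinear equations, constrained controls, and costs that may be bounded and nondifferentiable.
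\end{abstract}

\small\tableofcontents\normalsize

\section{Introduction}

An insider is a controller whose filtration $\bG$ is larger than the filtration $\bF$ of the driving Brownian motion $B$. The theory of enlargement of filtrations (see Jeulin \cite{Jeulin}) gives conditions for $B$ to remain a $\bG$-semimartingale. Under such conditions the insider faces an It\^o control problem with an additional random drift, as in Pikovsky and Karatzas \cite{PK}. Problems with random coefficients are governed by the stochastic Hamilton--Jacobi--Bellman (HJB) equation of Peng \cite{Peng}; see Qiu \cite{Qiu} for its viscosity theory. The forward integral of Russo and Vallois \cite{RV} makes it possible to pose the problem even if $B$ is not a $\bG$-semimartingale. Draouil and {\O}ksendal \cite{DO} and Ye and Shi \cite{YS} use it to obtain maximum principles when the information is a random variable with a Donsker delta functional. Bank and Bielert \cite{BB} use rough paths to derive an HJB equation for a controller who sees the noise over a moving window.

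Our starting point is the paper of Le\'on, Peralta and Rodr\'iguez \cite{LPR}, which has two main results. The first is a verification theorem for a nonlinear scalar equation. It assumes that $\bG$ is an initial enlargement and that $B$ is a $\bG$-semimartingale with information drift in $L^p$, $p>1$. The second is a converse for the linear wealth equation with unconstrained controls, quadratic running cost and linear terminal cost: if an optimal control exists, then $B$ is a $\bG$-semimartingale.

Converses of this type have been obtained in two ways. Biagini and {\O}ksendal \cite{BO}, followed by \cite{LPR}, differentiate the cost at an optimum. Ankirchner and Imkeller \cite{AI}, Larsen and \v{Z}itkovi\'c \cite{LZ}, and Kardaras and Platen \cite{KP} assume that the value is finite for a utility that is unbounded above. In all these works the state is the wealth of a portfolio, which is given explicitly by a stochastic integral or its exponential. Coviello, Di Girolami and Russo \cite{CDR} point out that the class of strategies has to be rich enough. Within semimartingale markets, Karatzas and Kardaras \cite{KK} show that unbounded profit with bounded risk makes utility maximization ill posed. At the opposite extreme, Diehl, Friz and Gassiat \cite{DFG} observe that control of the volatility degenerates when the whole path of $B$ is known.

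The first goal of this paper is to describe the nonlinear problem for \emph{every} filtration $\bG$, in any dimension. We work under a regularity hypothesis $(\mathbf H)$ and a controllability hypothesis $(\mathbf C)$ on the coefficients, and we assume nothing about the information. There is always a maximal stochastic interval on which $B$ is a semimartingale. If it does not contain the horizon, we say that an explosion occurs. Proposition \ref{prop:steer} shows that at the explosion the state can be moved near any point almost instantly. Theorem \ref{th:dec} deduces that the value over piecewise constant controls is
\[
V(t,x)=V^0(t,x)+c(t),
\]
where $V^0$ is the value of the It\^o problem killed at the explosion, and it expresses $c$ through killed problems as well. Theorem \ref{th:ver} is the resulting verification theorem. It removes the semimartingale hypothesis from \cite[Theorem 3.2]{LPR}, and with it all moment conditions on the information drift. It does not contain that theorem entirely: we do not treat exit times, we ask for more smoothness of the volatility and more moments of the state, and we need $(\mathbf C)$ to cross an explosion.

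The second goal is a converse for the same nonlinear equations. Theorem \ref{th:conv} concerns costs that approach their infima at infinity, such as costs that decrease with wealth. It computes the contribution of the explosion explicitly. If the terminal cost does not attain its infimum, it also shows that an optimal control in a class stable under switching forces $B$ to be a semimartingale. The control set may have only two points and the costs may be bounded and merely continuous, so neither of the two earlier methods applies. For the wealth equation with compact convex constraints and convex costs bounded below, the implication becomes an equivalence (Corollary \ref{cor:iff}).

The proof of Proposition \ref{prop:steer} borrows three tools. These are the discrete approach to the Bichteler--Dellacherie theorem in \cite{BSV,BS}, the removal of part of the noise by a stochastic flow \cite{Kunita}, and the extremal shift rule of Krasovskii and Subbotin \cite{KS}.

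Section \ref{sec:set} sets up the problem. Section \ref{sec:ver} proves the decomposition and the verification theorem, Section \ref{sec:conv} proves the converse, and Section \ref{sec:ex} gives two examples.

\section{Statement of the problem for an arbitrary enlargement}\label{sec:set}

Let $B$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented filtration $\bF$. Let $\bG=\{\cG_t\}$ be any filtration that contains $\bF$ and satisfies the usual conditions. Adaptedness, stopping times and semimartingales refer to $\bG$ unless $\bF$ is named. We write $\LL$ for the random variables with finite moments of all orders, and $K_R$ for the closed ball of radius $R$ in $\R^n$.

Let $U$ be a nonempty closed subset of a Euclidean space. We consider the equation in $\R^n$
\begin{equation}\label{eq:state}
dX_s=b(s,X_s,u_s)\,ds+\sigma(s,X_s,u_s)\gamma_s\,d^-B_s,
\end{equation}
with running cost $f(s,x,u)$ and terminal cost $\psi(x)$. The factor $\gamma$ allows for a random market volatility. We put $M=\int_0^\cdot\gamma\,dB$, an It\^o integral in $\bF$. The following two hypotheses are in force throughout.

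\begin{itemize}
\item[$(\mathbf H)$]
\begin{itemize}
\item[i)] $\gamma$ is an $\bF$-predictable $d\times d$ matrix, bounded and with bounded inverse.
\item[ii)] $b$ is $\bF$-predictable, continuous in $u$ and uniformly Lipschitz in $x$. The $n\times d$ matrix $\sigma$ is deterministic and continuous, with bounded $x$-derivatives of orders one to three. For each $u$, $\sigma$ and $D_x\sigma$ are Lipschitz in $s$, locally uniformly in $x$. Also $|b|+|\sigma|\le C(1+|x|+|u|)$.
\item[iii)] $f$ is progressively measurable and $\psi$ is $\cG_T$-measurable. They are continuous in $(x,u)$, and $|f|\le C(1+|x|+|u|)^q$ and $|\psi|\le C(1+|x|)^q$ for some $q\geq1$.
\end{itemize}
\item[$(\mathbf C)$] For each $s\in[0,T]$ and each unit vector $e\in\R^d$, every orbit of the family of vector fields
\[
x\mapsto\big(\sigma(s,x,u)-\sigma(s,x,v)\big)e,\qquad u,v\in U,
\]
is dense in $\R^n$.
\end{itemize}

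The orbit of $x$ is the set of points reached from $x$ by following finitely many integral curves of the family in succession. If $n=d=1$, $(\mathbf C)$ says that $\sigma(s,x,\cdot)$ is nonconstant for every $(s,x)$. For a wealth equation, where $n=1$ and $\sigma=u^\top$, it says that $U\subset\R^d$ lies in no affine hyperplane. By the Chow--Rashevskii theorem, it holds whenever the fields are smooth and bracket generating.

For a constant control $a\in U$, \eqref{eq:state} is an It\^o equation in $\bF$. It generates a flow of homeomorphisms $\Phi^a_{s,s'}$, which is jointly continuous in $(s,s',x)$ together with its inverse \cite[Theorem 4.5.1]{Kunita}. If $b=0$, the flow and its inverse also have jointly continuous $x$-derivatives of orders one and two \cite[Theorem 4.6.5]{Kunita}.

\begin{lemma}\label{lem:flow}
For $a\in U$, $R>0$ and $p<\infty$,
\begin{gather}
\sup_{s\le s',\,x}\ (1+|x|)^{-2}|\Phi^a_{s,s'}(x)|\in\LL,\label{eq:mom}\\
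\Big\|\sup_{x\in K_R}\big|\Phi^a_{s,s'}(x)-x-\sigma(s,x,a)(M_{s'}-M_s)\big|\Big\|_{L^p}\le C(s'-s).\label{eq:euler}
\end{gather}
\end{lemma}

\begin{proof}
Take $p$ large. The usual increment estimates and Kolmogorov's criterion bound the $p$th moment of $\sup|\Phi^a|$, taken over all times and a unit cube centred at $z$, by $C(1+|z|)^p$. Dividing by $(1+|z|)^{2p}$ and summing over $z\in\mathbb Z^n$ gives \eqref{eq:mom}.

Put $h=s'-s$ and $X^x=\Phi^a_{s,\cdot}(x)$. For $x,y\in K_R$ and $r\in[s,s']$,
\begin{multline*}
|\sigma(r,X^x_r,a)-\sigma(r,X^y_r,a)-\sigma(s,x,a)+\sigma(s,y,a)|\\
\le C|X^x_r-X^y_r-x+y|+C\big(h+|X^x_r-x|+|X^y_r-y|\big)|x-y|,
\end{multline*}
and the right side has $L^p$ norm at most $C\sqrt h\,|x-y|$. By the Burkholder--Davis--Gundy inequality, the remainder in \eqref{eq:euler} has $L^p$ norm at most $Ch$ at each point, and its increments have $L^p$ norm at most $Ch|x-y|$. Kolmogorov's criterion gives \eqref{eq:euler}.
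\end{proof}

\begin{defi}
A \emph{simple control} on $[t,T]$ is a process $u=\sum_j u_j\one_{(s_j,s_{j+1}]}$, where $(s_j)$ is a finite deterministic partition and $u_j$ is $\cG_{s_j}$-measurable with finitely many values in $U$. Its state is defined from $X_t$ by $X_s=\Phi^{u_j}_{s_j,s}(X_{s_j})$ for $s\in[s_j,s_{j+1}]$.
\end{defi}

Substitution in the flow is the usual way of solving a forward equation (see \cite{RV,YS}), and we take it as the definition. It makes sense path by path, from any initial time and point. We set
\[
Q(t,\xi;u)=\int_t^Tf(s,X_s,u_s)\,ds+\psi(X_T),\quad X_t=\xi,\qquad V(t,x)=\inf_{u\text{ simple}}\E\, Q(t,x;u).
\]
For a fixed simple control, the state and the cost are pathwise continuous in the initial time and point. By \eqref{eq:mom}, they are bounded by a power of $1+|\xi|$ times an element of $\LL$. All infima may equal $-\infty$. Larger classes of controls appear in Theorems \ref{th:ver} and \ref{th:conv}.

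Let $\mathcal T(t)$ be the set of stopping times $\vartheta$ with values in $[t,T]$ such that $B_{\cdot\wedge\vartheta}$ is a semimartingale on $[t,T]$.

\begin{lemma}\label{lem:int}
There is an increasing sequence $S_k=S_k(t)$ in $\mathcal T(t)$ such that every $\vartheta\in\mathcal T(t)$ belongs a.s.\ to $I(t):=\bigcup_k[t,S_k]$. On $I(t)$ we have
\[
B-B_t=\tilde B+A,
\]
where $\tilde B_{\cdot\wedge S_k}$ is a stopped Brownian motion and $A$ is continuous, with total variation $|A|_{S_k}\le k$. If $t<t'$, then $I(t)=[t,t']\cup I(t')$ a.s.\ on $\{t'\in I(t)\}$.
\end{lemma}

\begin{proof}
The set $\mathcal T(t)$ is stable under maxima, so it contains a sequence $\vartheta_j$ increasing to its essential supremum. The canonical decompositions on the intervals $[t,\vartheta_j]$ are consistent, and their martingale parts have the quadratic variation of $B$. Let
\[
S_k=\lim_j\ \vartheta_j\wedge\inf\{s\le\vartheta_j:|A|_s\ge k\}.
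\]
Along this limit the martingale parts are bounded in $L^2$ and the variations are at most $k$. Hence $S_k\in\mathcal T(t)$. If $\vartheta\in\mathcal T(t)$, then $\vartheta\le S_k$ on the event that the drift of $B_{\cdot\wedge\vartheta}$ has variation less than $k$, and these events exhaust $\Omega$.

For the last assertion, note that $S_k(t)\vee t'\in\mathcal T(t')$. Also, the time equal to $S_j(t')$ on $\{S_k(t)\ge t'\}$ and to $S_k(t)$ elsewhere belongs to $\mathcal T(t)$.
\end{proof}

We define the endpoint and the \emph{explosion event} by
\[
\tau(t)=\lim_kS_k(t),\qquad \cE(t)=\{T\notin I(t)\}=\bigcap_k\{S_k(t)<T\}.
\]
By localization, $B$ is a semimartingale on $[t,T]$ if and only if $P(\cE(t))=0$. On $\cE(t)$, either $|A|$ diverges as $s\uparrow\tau(t)$, or the semimartingale property fails immediately after $\tau(t)$. Our arguments treat both cases together.

A locally bounded $\bF$-predictable process has the same integral against $B$ in $\bF$ and in $\bG$ on any interval where $B$ is a $\bG$-semimartingale. This follows from the monotone class theorem, and it also holds with $M$ in place of $B$. Hence $B$ and $M$ are semimartingales on the same intervals. Moreover, the state of a simple control solves \eqref{eq:state} as an It\^o equation in $\bG$ on each $[t,S_k]$. Indeed, on each step of the control this holds for finitely valued initial points, and then for all initial points by continuity. Thus
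\[
Q^0(t,\xi;u)=\int_t^{\tau(t)}f(s,X_s,u_s)\,ds+\one_{\cE(t)^c}\,\psi(X_T),\qquad V^0(t,x)=\inf_{u\text{ simple}}\E\,Q^0(t,x;u)
\]
are the cost and the value of an It\^o control problem. We call it the \emph{killed problem}.

\section{The verification theorem without the semimartingale hypothesis}\label{sec:ver}

We first find out what the controller can do at an explosion. Fix $t<t'\le T$, and write $\tau=\tau(t)$ and $D=\{t'\notin I(t)\}$. For a dyadic partition $(s_j)$ of $[t,t']$ with mesh $h$, put
\[
\Delta M_j=M_{s_{j+1}}-M_{s_j},\qquad \mu_j=\E(\Delta M_j\mid\cG_{s_j}).
\]
The next lemma is a local form of the argument in \cite{BSV,BS}.

\begin{lemma}\label{lem:var}
Fix $k$ and $\varepsilon>0$, and let $S=S_k\wedge t'$ and $S'=(S+\varepsilon)\wedge t'$. As $h\to0$,
\[
\sum_{S\le s_j<S'}|\mu_j|\to\infty\quad\text{in probability on }F:=D\cap\{\tau<S+\varepsilon\}.
\]
\end{lemma}

\begin{proof}
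Otherwise there are $C_0,\delta>0$ and a sequence of dyadic partitions $\pi_\nu$, with mesh tending to zero, for which the sum is at most $C_0$ on a subset of $F$ of probability at least $\delta$. Let $R_\nu$ be the first $s_j\in\pi_\nu$ with $\sum_{S\le s_i\le s_j}|\mu_i|>C_0$, and let $R_\nu=\infty$ if there is none.

Fix a dyadic partition $\pi$ coarser than $\pi_\nu$. On $\pi$ consider the integrand
\[
H=\sum_j\one_{\{S\le s_j<R_\nu\}}\frac{\mu_j}{|\mu_j|}\one_{(s_j,s_{j+1}]},\qquad 0/0:=0.
\]
Computing on $\pi_\nu$, we see that the integral of $H$ against $M$ up to $R_\nu$ has mean at most $C_0$. The rest of the integral involves a single increment of $M$. Therefore
\begin{equation}\label{eq:mv}
\E\sum_{s_j\in\pi}\one_{\{S\le s_j<R_\nu\}}|\mu_j|\le C_1:=C_0+2\,\E\sup|M|.
\end{equation}

Along a subsequence, $\one_{\{s<R_\nu\}}$ converges weakly in $L^2$ to a $\cG_s$-measurable variable $\chi_s$ for each dyadic $s$, and $\one_{\{R_\nu\ge S'\}}$ converges weakly to some $\chi$. We have $\chi_s=1$ on $\{s<S\}$, $\chi_s\ge\chi$ on $\{s<S'\}$, and $\E(\chi\one_F)\ge\delta$. So the stopping time
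\[
\vartheta=S'\wedge\inf\{s\text{ dyadic}:\chi_s<\delta/2\}
\]
satisfies $\vartheta\ge S$ and $P(F\cap\{\vartheta=S'\})>0$. Passing to the limit in \eqref{eq:mv} gives $\E\sum_{S\le s_j<\vartheta}|\mu_j|\le2C_1/\delta$ for every $\pi$.

Allowing for the two end increments, the mean variation of $M_{\cdot\wedge\vartheta}-M_{\cdot\wedge S}$ on every dyadic partition is at most $2C_1/\delta+4\,\E\sup|M|$. This process is continuous and dominated, so it is a quasimartingale and hence a semimartingale \cite[Chapter III]{Protter}. Thus $\vartheta\in\mathcal T(t)$. But on $F$ we have $S_l<S'$ for all $l$, which contradicts Lemma \ref{lem:int}.
\end{proof}

\begin{prop}\label{prop:steer}
Assume $(\mathbf H)$ and $(\mathbf C)$, and let $R>0$ and $\eta\in(0,1]$. There are a finite set $U_0\subset U$, a variable $\Xi\in\LL$ and finitely valued stopping times $\theta_\nu$ in $[t,t']$, with
\[
\theta_\nu\to\tau\wedge t'\quad\text{and}\quad\one_{\{\theta_\nu<t'\}}\to\one_D\quad\text{in probability},
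\]
that have the following property. For any $\cG_{\theta_\nu}$-measurable $\xi_\nu,\zeta_\nu$ with values in $K_R$, there are finitely valued stopping times $\theta'_\nu\in[\theta_\nu,t']$, with $\theta_\nu'-\theta_\nu\to0$ uniformly, and $U_0$-valued simple controls whose states $X^\nu$, started from $\xi_\nu$ at time $\theta_\nu$, satisfy
\[
\sup_{[\theta_\nu,\theta'_\nu]}|X^\nu|\le\Xi,\qquad P\big(D\cap\{|X^\nu_{\theta'_\nu}-\zeta_\nu|>\eta\}\big)\to0 .
\]
\end{prop}

\begin{proof}
We make the state follow a deterministic curve, called a guide, whose clock runs with $\sum|\mu_j|$.

\emph{Step 1: finitely many guides.}
Let $\Lambda$ be a Lipschitz constant in $x$ for all the differences $\sigma(s,\cdot,u)-\sigma(s,\cdot,v)$. Take $(s,x,y)\in[0,T]\times K_R\times K_R$ and a unit vector $e$. By $(\mathbf C)$ there are $\ell>0$, a piecewise constant map $r\mapsto(u(r),v(r))\in U^2$ and a curve $z$ on $[0,\ell]$ such that
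\[
z(0)=x,\quad|z(\ell)-y|\le\eta/4,\quad\dot z(r)=g_r(s,z(r))e,\qquad g_r:=\sigma(\cdot,\cdot,u(r))-\sigma(\cdot,\cdot,v(r)).
\]
Choose $\delta>0$ with
\begin{equation}\label{eq:delta}
\delta^2(\ell+2)\exp\big((2\Lambda+1)\ell\big)\le(\eta/4)^2 .
\end{equation}
For $(s',x',y')$ near $(s,x,y)$ and $e'$ near $e$ we have
\begin{equation}\label{eq:cell}
|x'-x|\le\delta,\qquad|y'-y|\le\eta/4,\qquad|g_r(s',w)e'-g_r(s,w)e|\le\delta/2,
\end{equation}
for all $r$ and all $w$ within distance $1$ of the curve.

For fixed $(s,x,y)$, cover the sphere by finitely many of these neighbourhoods of vectors $e$, and intersect the corresponding neighbourhoods of $(s,x,y)$. Then use the compactness of $[0,T]\times K_R\times K_R$. We obtain a finite Borel partition of this set into \emph{cells} and, for each cell, a Borel partition of the sphere into at most $N$ \emph{caps}. Each pair (cell, cap) has a guide for which \eqref{eq:cell} holds on that cell and cap. All the guides of a cell start at the same point.

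Let $U_0$ be the finite set of controls used by the guides, and let $\kappa$ be its cardinality. Let $\delta_0$ be the smallest $\delta$, and let $\ell_*$ be the largest $\ell$ plus one. Take $R'\ge R+3$ such that all guides lie in $K_{R'-3}$. Constants $C$ below may depend on these objects, but not on the parameters $\varepsilon,k,h,m,m_*$ introduced later.

\emph{Step 2: removing the mean volatility.}
Take $S,S'$ as in Lemma \ref{lem:var} and a dyadic partition with $h\le\varepsilon$. Let $\theta$ be its first point that is at least $S$, and let $\xi,\zeta$ be $\cG_\theta$-measurable with values in $K_R$. We use the cell containing $(\theta,\xi,\zeta)$.

Let $\bar\sigma=\kappa^{-1}\sum_{a\in U_0}\sigma(\cdot,\cdot,a)$, and let $\bar\Phi$ be the flow of $dX=\bar\sigma(s,X)\,dM$ in $\bF$. For a state $X$ with $X_\theta=\xi$ and for $s_j\ge\theta$, define the $\cG_{s_j}$-measurable quantities
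\[
Z_j=\bar\Phi_{\theta,s_j}^{-1}(X_{s_j}),\qquad H^a_j=D(\bar\Phi^{-1}_{\theta,s_j})(X_{s_j})\,\big(\sigma(s_j,X_{s_j},a)-\bar\sigma(s_j,X_{s_j})\big).
\]
Since $\sum_{a\in U_0}H_j^a=0$,
\begin{equation}\label{eq:hull}
0\ \text{ and }\ (H^u_j-H^v_j)/\kappa,\quad u,v\in U_0,\quad\text{lie in the convex hull of }\{H^a_j:a\in U_0\}.
\end{equation}

Call a diffeomorphism \emph{close} if it and its inverse are within $\delta_1$ of the identity in $C^2(K_{R'})$. We fix $\delta_1\le\eta/4$ so small that
\begin{equation}\label{eq:near}
\big|H_j^u-H_j^v-\sigma(\theta,Z_j,u)+\sigma(\theta,Z_j,v)\big|\le\delta_0/2,\qquad u,v\in U_0,
\end{equation}
whenever $\bar\Phi_{\theta,s_j}$ is close, $s_j-\theta\le\delta_1$ and $|Z_j|\le R'-5/2$. In that situation $|X_{s_j}|\le R'-2$. We assume from now on that $2\varepsilon\le\delta_1$.

Let $\rho_j$ be the sum of $|\Delta M_j|^2$, $|\mu_j|^2$, and the suprema over $K_{R'}$ of the remainders in \eqref{eq:euler} on $[s_j,s_{j+1}]$, for $\bar\Phi$ and for the $\Phi^a$, $a\in U_0$. Then $\E\rho_j^2\le Ch^2$. At most $2\varepsilon/h$ partition points lie in $[S,S')$, so the Cauchy--Schwarz inequality gives
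\begin{equation}\label{eq:rho}
\E\sum_{S\le s_j<S'}\rho_j\le C\sqrt\varepsilon .
\end{equation}
Let $\Omega_0$ be the event that all $\rho_j\le1$ and that, whenever $0\le s'-s\le2\varepsilon$, the map $\bar\Phi_{s,s'}$ is close and each $\Phi^a_{s,s'}$, $a\in U_0$, moves points of $K_{R'}$ by at most $1$. Then $P(\Omega_0)\to1$ as $\varepsilon\to0$, uniformly in $h\le\varepsilon$.

Suppose that $\Omega_0$ holds, $\theta\le s_j<S'$, $|Z_j|\le R'-5/2$, and the control $a\in U_0$ is used on $(s_j,s_{j+1}]$. The point $x'=\bar\Phi^{-1}_{s_j,s_{j+1}}(X_{s_{j+1}})$ lies in $K_{R'}$, and
\[
x'+\bar\sigma(s_j,x')\Delta M_j=X_{s_j}+\sigma(s_j,X_{s_j},a)\Delta M_j+O(\rho_j).
\]
Hence $|x'-X_{s_j}|\le C\sqrt{\rho_j}$, and $x'$ may be replaced by $X_{s_j}$ inside $\bar\sigma$. Since $Z_{j+1}=\bar\Phi^{-1}_{\theta,s_j}(x')$, Taylor's formula gives
\begin{equation}\label{eq:step}
Z_{j+1}-Z_j=H^a_j\Delta M_j+O(\rho_j).
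\end{equation}

\emph{Step 3: choosing a cap.}
The directions of the future $\mu_j$ are not known in advance, so we observe them for a while before choosing a guide. Give each cap a counter. Its value at time $s_j$ is the sum of $|\mu_i|/\kappa$ over those $s_i\in[S,s_j\wedge S')$ for which $\mu_i\neq0$ and $\mu_i/|\mu_i|$ lies in the cap. Fix an integer $m\ge1$. At the first time when some counter is at least $m\ell_*$, select that cap and its guide. The clock $r_j$ is zero up to this time. Afterwards it has the same increments as the selected counter, and it is stopped at $\ell$. None of this depends on the control.

Let $\Omega_1$ be the event that all $|\mu_j|\le1$ and $\sum_{S\le s_j<S'}|\mu_j|\ge\kappa Nm_*\ell_*$, where $m_*$ is a positive integer. On $\Omega_1$ a cap is selected for each $m\le m_*$, and its counter is then at most $m\ell_*+1$. If the clock fails to reach $\ell$, the final value of that counter lies in $[m\ell_*,(m+1)\ell_*)$. There are at most $N$ counters, so on each path this happens for at most $N$ values of $m$. By averaging, we can fix a deterministic $m\le m_*$ with
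\begin{equation}\label{eq:clock}
P\big(\Omega_1\cap\{\text{the clock does not reach }\ell\}\big)\le N/m_* .
\end{equation}

\emph{Step 4: the feedback.}
Put $w_j=Z_j-z(r_j)$. This is defined before the selection too, because the guides of the cell have a common initial point. On $(s_j,s_{j+1}]$ use a control $a_j\in U_0$ that minimizes $w_j\cdot H^a_j\mu_j$. Let $\theta'$ be the first $s_j\ge\theta$ at which one of the following happens: the clock has reached $\ell$; $s_j\ge S'$; $|w_j|>\eta/4$; or $\bar\Phi_{\theta,s_j}$ is not close. At the partition points in $[\theta,\theta')$ we have $|Z_j|\le R'-5/2$ and $X_{s_j}\in K_{R'}$. So \eqref{eq:mom} gives a bound $\Xi\in\LL$ for $X$ on $[\theta,\theta']$ that depends only on $R'$ and $U_0$.

Let $\theta\le s_j<\theta'$ and $\Delta r_j=r_{j+1}-r_j\le|\mu_j|/\kappa$. If $\Delta r_j=0$, then $w_j\cdot H_j^{a_j}\mu_j\le0$ by \eqref{eq:hull}. Otherwise $e_j=\mu_j/|\mu_j|$ lies in the selected cap, and \eqref{eq:hull} gives
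\[
w_j\cdot H_j^{a_j}\mu_j\le\int_{r_j}^{r_{j+1}}w_j\cdot\big(H_j^{u(r)}-H_j^{v(r)}\big)e_j\,dr .
\]
By \eqref{eq:cell} and \eqref{eq:near}, the vector $(H_j^{u(r)}-H_j^{v(r)})e_j$ is within $\delta$ of $g_r(s,Z_j)e$, where $s,e$ are the parameters of the guide. It is therefore within $\delta+\Lambda|w_j|+C|\mu_j|$ of $\dot z(r)$. In both cases,
\[
2w_j\cdot\big(H_j^{a_j}\mu_j-z(r_{j+1})+z(r_j)\big)\le\big((2\Lambda+1)|w_j|^2+\delta^2\big)\Delta r_j+C\rho_j .
\]
Together with \eqref{eq:step}, this shows that on $\Omega_0$
\begin{equation}\label{eq:track}
|w_{j+1}|^2-|w_j|^2\le\big((2\Lambda+1)|w_j|^2+\delta^2\big)\Delta r_j+2w_j\cdot H_j^{a_j}(\Delta M_j-\mu_j)+C\rho_j .
\end{equation}

The middle terms on the right, for $\theta\le s_j<\theta'$, are martingale differences in $\bG$ with bounded coefficients. By \eqref{eq:rho} and Doob's inequality, all partial sums of the last two terms are at most $\delta_0^2$, outside an event of probability at most $C\sqrt\varepsilon$. Off this event and on $\Omega_0$, the discrete Gronwall inequality, \eqref{eq:cell} and \eqref{eq:delta} give $|w_j|\le\eta/4$ up to and including time $\theta'$. If in addition the clock reaches $\ell$, it must therefore do so at $\theta'$, and then
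\[
|X_{\theta'}-\zeta|\le\delta_1+\eta/4+|z(\ell)-\zeta|\le\eta .
\]

\emph{Step 5: the parameters.}
First take $\varepsilon$ small and $m_*$ large. Next take $k$ so large that $\{\tau\ge S_k+\varepsilon\}$ and $\{S_k<t'\}\setminus D$ have small probability. Finally take $h$ so small that $\{S_k<t'=\theta\}$ and $D\setminus\Omega_1$ have small probability, which is possible by Lemma \ref{lem:var}. None of these choices depends on $\xi$ or $\zeta$. In view of \eqref{eq:clock}, a sequence of such choices gives the required $\theta_\nu$ and $\theta'_\nu$.
\end{proof}

A \emph{restart} at time $t$ is a $\cG_t$-measurable pair $(\xi,a)$, where $\xi$ is $\R^n$-valued with $|\xi|\in\LL$ and $a$ takes finitely many values in $U$. Its trajectory is $Y_s=\Phi^a_{t,s}(\xi)$. At an explosion, the controller can in the limit jump onto any such trajectory.

\begin{lemma}\label{lem:splice}
Let $u$ be a simple control on $[t,t']$ with adapted state $X$ and $|X_t|\in\LL$. Let $(\xi,a)$ be a restart at $t$. There are simple controls $u^\nu$ whose states $X^\nu$, started from $X_t$, satisfy
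\begin{gather*}
X^\nu_{t'}\to\one_{D^c}X_{t'}+\one_DY_{t'}\quad\text{in every }L^p,\ p<\infty,\\
\int_t^{t'}f(s,X^\nu_s,u^\nu_s)\,ds\to\int_t^{\tau\wedge t'}f(s,X_s,u_s)\,ds+\int_{\tau\wedge t'}^{t'}f(s,Y_s,a)\,ds\quad\text{in }L^1 .
\end{gather*}
\end{lemma}

\begin{proof}
Fix $R$ and $\eta$, and follow $u$ until $\theta_\nu$. If $X_{\theta_\nu}$ and $Y_{\theta_\nu}$ lie in $K_R$, steer towards $Y_{\theta_\nu}$ by Proposition \ref{prop:steer}, and use $a$ after $\theta'_\nu$. Otherwise use $a$ from $\theta_\nu$ on.

For fixed $R,\eta$, all these states are bounded by one element of $\LL$, and the controls lie in one finite set. So the following contribute nothing as $\nu\to\infty$: the time interval $[\theta_\nu,\theta'_\nu]$, the event that $\one_{\{\theta_\nu<t'\}}\ne\one_D$, and the event that the steering misses on $D$. Apart from these, \eqref{eq:mom} bounds the states by an element of $\LL$ that does not depend on $R$ or $\eta$, and the state on $D^c$ is $X$.

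On $D\cap\{\sup|X|\vee\sup|Y|\le R\}$, the state after a successful steering is $\Phi^a_{\theta'_\nu,\cdot}(y)$ with $|y-Y_{\theta'_\nu}|\le\eta+o(1)$. By continuity of the flow, it is uniformly close to $Y$ when $\eta$ is small. Let $\nu\to\infty$, then $\eta\to0$, then $R\to\infty$. Dominated convergence and a diagonal choice finish the proof.
\end{proof}

For a partition $\pi=\{t=t_0<\dots<t_l=T\}$, let $D_i=\{t_{i+1}\notin I(t_i)\}\in\cG_{t_{i+1}}$. For a restart $(\xi,a)$ at $t_i$ with trajectory $Y$, and a simple control $v$ on $[t_{i+1},T]$, put
\[
\Gamma_i(\xi,a,v)=\one_{D_i}\Big(\int_{\tau(t_i)}^{t_{i+1}}f(s,Y_s,a)\,ds+Q^0(t_{i+1},Y_{t_{i+1}};v)\Big).
\]
Define
\begin{equation}\label{eq:c}
c(t)=\inf_\pi\sum_i\ \inf_{\xi,a,v}\E\,\Gamma_i(\xi,a,v).
\end{equation}
The terms of the sum are minimized separately. Each one involves only the choice of a point and a constant control, followed by a killed problem. If $B$ is a semimartingale on $[t,T]$, then $c(t)=0$.

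\begin{theorem}\label{th:dec}
Assume $(\mathbf H)$ and $(\mathbf C)$. For every filtration $\bG$ as in Section \ref{sec:set} and all $(t,x)\in[0,T)\times\R^n$,
\[
V(t,x)=V^0(t,x)+c(t).
\]
\end{theorem}

\begin{proof}
Fix $\pi$, a simple control $u$, and triples $(\xi_i,a_i,v_i)$ as above, with trajectories $Y^i$. We build a pair $(\bar X,\bar u)$ in which the state is allowed to jump. Start from $\bar X_t=x$ and $u^0=u$. On $[t_i,t_{i+1}]$, follow $u^i$ from $\bar X_{t_i}$. On $D_i$, however, use $(Y^i,a_i)$ after $\tau(t_i)$ and set $\bar X_{t_{i+1}}=Y^i_{t_{i+1}}$. Let $u^{i+1}$ equal $v_i$ on $D_i$ and $u^i$ elsewhere. It is a simple control on $[t_{i+1},T]$.

With $Q_i=Q^0(t_i,\bar X_{t_i};u^i)$, we have
\[
Q_i+\Gamma_i(\xi_i,a_i,v_i)=\int_{t_i}^{t_{i+1}}f(s,\bar X_s,\bar u_s)\,ds+Q_{i+1}.
\]
On $D_i$ this holds because $\cE(t_i)$ occurs and $\tau(t_i)\le t_{i+1}$. Off $D_i$ it follows from the last assertion of Lemma \ref{lem:int}. Since $Q_l=\psi(\bar X_T)$, summation gives
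\begin{equation}\label{eq:tel}
\int_t^Tf(s,\bar X_s,\bar u_s)\,ds+\psi(\bar X_T)=Q^0(t,x;u)+\sum_i\Gamma_i(\xi_i,a_i,v_i).
\end{equation}

Given a simple control $u$ with state $X$, take its own partition and $(\xi_i,a_i,v_i)=(X_{t_i},u_i,u)$. Then $(\bar X,\bar u)=(X,u)$, and \eqref{eq:tel} gives $V\ge V^0+c$.

For the reverse inequality, it suffices to show that the left side of \eqref{eq:tel} is always an $L^1$ limit of costs of simple controls. We argue by induction on $i$. Suppose there are simple controls on $[t,t_i]$ whose final states converge to $\bar X_{t_i}$ in every $L^p$, and whose running costs converge in $L^1$ to that of $(\bar X,\bar u)$. Continue each of them by $u^i$. By \eqref{eq:mom} and continuity of the flows, the states on $[t_i,t_{i+1}]$ converge uniformly, in every $L^p$, to the state of $u^i$ started from $\bar X_{t_i}$. Now apply Lemma \ref{lem:splice} on $[t_i,t_{i+1}]$ to each member of the sequence, with the restart $(\xi_i,a_i)$. A diagonal sequence satisfies the induction hypothesis at $t_{i+1}$. At $t_l=T$, the terminal costs converge by $(\mathbf H)$.iii).
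\end{proof}

We now turn to the HJB equation. On $I(t)$, let $\lambda$ be a continuous increasing adapted process with $ds=\beta\,d\lambda$ and $dA=\alpha\,d\lambda$, where $\beta,\alpha$ are predictable. One can always take $\lambda_s=s+|A|_s$. If $A$ is absolutely continuous, one can take $\lambda_s=s$; then $\beta=1$ and $\alpha$ is the information drift.

\begin{defi}\label{def:sol}
An adapted random field $G$ on $[0,T]\times\R^n$ is a \emph{classical solution} of the HJB equation if $|G(s,x)|\le K(1+|x|)^p$ for some $p$ and some $K\in L^2(\Omega)$, and the following holds for every $t$.
\begin{itemize}
\item[i)] On $I(t)\times\R^n$, the fields $G$, $DG$ and $D^2G$ are continuous, and
\[
dG(s,x)=g(s,x)\,d\lambda_s+\Psi(s,x)\cdot d\tilde B_s .
\]
Here $g,\Psi$ are predictable, $g$ is continuous in $x$, $\Psi$ is $C^1$ in $x$, and for all $k,R$,
\[
\int_t^{S_k}\sup_{K_R}|g|\,d\lambda+\int_t^{S_k}\sup_{K_R}\big(|\Psi|^2+|D\Psi|^2\big)\,ds<\infty\quad\text{a.s.}
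\]
\item[ii)] $\inf_{u\in U}\mathcal H(s,x,u)=0$ on $I(t)\times\R^n$, where, with $\Sigma=\sigma\gamma$ and $(D\Psi)_{ij}=\partial_i\Psi_j$,
\[
\mathcal H=g+\beta\Big(\tfrac12\tr(\Sigma^\top D^2G\,\Sigma)+\tr(\Sigma^\top D\Psi)+b\cdot DG+f\Big)+DG\cdot\Sigma\alpha .
\]
\item[iii)] $G(T,\cdot)=\psi$, and $G(S_k,\cdot)\to0$ locally uniformly, a.s.\ on $\cE(t)$.
\end{itemize}
\end{defi}

For $n=d=1$, $\gamma=1$, $\Psi=0$ and $\lambda_s=s$, the equation in ii) is the one in \cite{LPR}. The term $\Psi$ is the one introduced by Peng \cite{Peng}. The explosion enters only through iii).

An \emph{It\^o control} from $(t,\xi)$ is a predictable $U$-valued process $u$ on $I(t)$ for which \eqref{eq:state} has an It\^o solution $X$ on each $[t,S_k]$, with $X_t=\xi$, and
\[
\sup_{I(t)}|X|\in\LL,\qquad\E\int_t^{\tau(t)}|u_s|^p\,ds<\infty\ \text{ for all }p,\qquad\int_t^{S_k}|u|\,d|A|<\infty\ \text{ for all }k .
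\]
Its killed cost $Q^0$ is defined as before. Simple controls with $|\xi|\in\LL$ are It\^o controls.

\begin{theorem}\label{th:ver}
Assume $(\mathbf H)$ and $(\mathbf C)$, let $\bG$ be any filtration as in Section \ref{sec:set}, and let $G$ be a classical solution of the HJB equation.
\begin{description}
\item[a)] $\E\,G(t,x)+c(t)\le\E\,Q(t,x;u)$ for every simple control $u$.
\item[b)] Suppose that an It\^o control $u^*$ from $(t,x)$ satisfies
\begin{equation}\label{eq:argmin}
u^*_s\in\arg\min_{u\in U}\mathcal H(s,X^*_s,u)\qquad d\lambda\text{-a.e.\ on }I(t).
\end{equation}
Then $u^*$ is optimal for the killed problem, and $V(t,x)=\E\,G(t,x)+c(t)$.
\item[c)] Suppose that such a control exists from every $(s,\xi)$ with $\xi$ $\cG_s$-measurable and $|\xi|\in\LL$. Then $Q^0(t_{i+1},Y_{t_{i+1}};v)$ can be replaced by $G(t_{i+1},Y_{t_{i+1}})$ in \eqref{eq:c}.
\end{description}
\end{theorem}

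\begin{proof}
Let $u$ be an It\^o control from $(t,\xi)$. By the It\^o--Wentzell formula,
\[
G(s,X_s)+\int_t^sf(r,X_r,u_r)\,dr-\int_t^s\mathcal H(r,X_r,u_r)\,d\lambda_r
\]
is a local martingale on each $[t,S_k]$. (See \cite[Section 3.3]{Kunita}. Under Definition \ref{def:sol}.i), the formula follows by applying the product rule to $G(s,y)\varphi(X_s-y)$, integrating in $y$, and letting the mollifier $\varphi$ tend to the Dirac mass.) The first two terms are dominated by an integrable variable, and $\mathcal H\ge0$. We may therefore remove the localization and let $k\to\infty$. By Definition \ref{def:sol}.iii), for every $F\in\cG_t$,
\begin{equation}\label{eq:gap}
\E\big[\one_F\big(Q^0(t,\xi;u)-G(t,\xi)\big)\big]=\E\Big[\one_F\int_{I(t)}\mathcal H(s,X_s,u_s)\,d\lambda_s\Big]\ge0 .
\end{equation}
Equality holds under \eqref{eq:argmin}. Together with Theorem \ref{th:dec}, \eqref{eq:gap} gives a).

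Next we show that $Q^0(t,\xi;u)$ is an $L^1$ limit of killed costs of simple controls. Fix $a\in U$ and $k$. Choose Borel maps $\phi_j:U\to U$ with finite range, such that $\phi_j(v)\to v$ and $|\phi_j(v)|\le|v|+|a|+1$. Approximate $\phi_j(u)$ in measure, for $(ds+d|A|)\,dP$ on $[t,S_k]$, by simple controls with the same range. This gives simple controls $u^j$ with
\[
\E\int_t^{S_k}|u^j-u|^p\,ds\to0\ \text{ for all }p,\qquad\int_t^{S_k}|u^j-u|\,d|A|\to0\ \text{ in probability}.
\]
By the stability of Lipschitz equations \cite[Chapter V]{Protter}, their states $X^j$ converge to $X$ uniformly on $[t,S_k]$, in probability.

Let $\vartheta_j=S_k\wedge\inf\{s:|X^j_s-X_s|\ge1\}$. Switch $u^j$ to $a$ at the first point after $\vartheta_j$ of a refinement of its partition. We take the refinement so fine that the maximal displacement and the absolute running cost between these two times have $L^j$ norm at most $1/j$. By \eqref{eq:mom}, the suprema of the new states are bounded in every $L^p$. So their killed costs converge in $L^1$ to that of the control equal to $u$ up to $S_k$ and to $a$ afterwards. As $k\to\infty$, the latter converges to $Q^0(t,\xi;u)$ by dominated convergence, because $S_k\uparrow\tau(t)$ and $S_k=T$ eventually on $\cE(t)^c$.

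Hence, if \eqref{eq:argmin} can be satisfied from $(t,\xi)$, then
\[
\inf_{v\text{ simple}}\E[\one_FQ^0(t,\xi;v)]=\E[\one_FG(t,\xi)],\qquad F\in\cG_t .
\]
Taking $F=\Omega$ and using Theorem \ref{th:dec} gives b). Taking $F=D_i$ at time $t_{i+1}$ gives c).
\end{proof}

\section{A converse-type result for nonlinear equations}\label{sec:conv}

Fix $(t,x)$, and write $\tau=\tau(t)$ and $\cE=\cE(t)$. Optimal controls are rarely simple, and there are several ways to interpret \eqref{eq:state} for general controls. The next definition lets us avoid choosing one.

\begin{defi}
Let $\cA$ be a nonempty set of pairs $(u,X)$, where $u$ is progressively measurable with values in $U$, $X$ is continuous and adapted with $X_t=x$, and $\int_t^T|f(s,X_s,u_s)|\,ds+|\psi(X_T)|$ is integrable. We say that $\cA$ is \emph{stable under switching} if the following holds. Whenever $(u,X)\in\cA$, $v$ is simple, and $\theta$ is a finitely valued stopping time with $X_\theta$ bounded on $\{\theta<T\}$, the pair that follows $(u,X)$ up to $\theta$ and is driven by $v$ afterwards belongs to $\cA$.
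\end{defi}

We write $\cJ(u,X)$ for the expected cost of a pair and $Q^0(u,X)$ for its killed cost. The following hypothesis says that the costs are best at infinity.

\begin{assumption}\label{hyp:inf}
One of the following holds.
\begin{enumerate}
\item $n=1$, and $f$ and $\psi$ are nonincreasing in $x$.
\item $f\le C(1+|u|)^q$, $\psi\le C$, and $f(s,\cdot,u)$ and $\psi$ tend to their infima as $|x|\to\infty$.
\end{enumerate}
\end{assumption}

Put $f_*(s)=\inf_{y,u}f(s,y,u)$, $\psi_*=\inf_y\psi(y)$ and $Q_*=\int_\tau^Tf_*(s)\,ds+\psi_*$. These quantities are bounded above and may equal $-\infty$.

\begin{theorem}\label{th:conv}
Assume $(\mathbf H)$, $(\mathbf C)$ and Hypothesis \ref{hyp:inf}, and let $\cA$ be stable under switching. Then
\begin{equation}\label{eq:explicit}
\inf_\cA\cJ=\inf_\cA\E\,Q^0+\E\big(\one_\cE Q_*\big).
\end{equation}
Moreover, $B$ is a $\bG$-semimartingale on $[t,T]$ in each of the following cases:
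\begin{description}
\item[a)] $\psi$ a.s.\ does not attain its infimum, and $\cJ$ attains its infimum on $\cA$;
\item[b)] $\psi_*=-\infty$ a.s., and $\inf_\cA\cJ>-\infty$.
\end{description}
\end{theorem}

\begin{proof}
Let $(u,X)\in\cA$ and $Q^1=\int_\tau^Tf(s,X_s,u_s)\,ds+\psi(X_T)$. Then
\[
\cJ(u,X)=\E\,Q^0(u,X)+\E(\one_\cE Q^1).
\]
Since $Q^1\ge Q_*$, the left side of \eqref{eq:explicit} is at least the right side. For the reverse inequality we prove
\begin{equation}\label{eq:improve}
\inf_\cA\cJ\le\cJ(u,X)+\E\big[\one_\cE(Q_*-Q^1)\big].
\end{equation}

Fix a simple control $v$, a point $y$, and a number $R$ that is not an atom of the law of $\sup_{[t,\tau]}|X|$. Apply Proposition \ref{prop:steer} with $t'=T$, radius $R\vee|y|$ and $\eta=1$. Put
\[
F_\nu=\Big\{\theta_\nu<T,\ \sup_{[t,\theta_\nu]}|X|<R\Big\},\qquad F=\cE\cap\Big\{\sup_{[t,\tau]}|X|<R\Big\}.
\]
Then $F_\nu\in\cG_{\theta_\nu}$ and $\one_{F_\nu}\to\one_F$ in probability. On $F_\nu$, leave $(u,X)$ at time $\theta_\nu$, steer towards $y$, and use $v$ after $\theta'_\nu$. The new pair belongs to $\cA$. On $F_\nu$, its cost after $\theta_\nu$ is bounded by an element of $\LL$ that does not depend on $\nu$. Since $Q(\cdot,\cdot\,;v)$ is pathwise continuous, letting $\nu\to\infty$ gives
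\begin{equation}\label{eq:y}
\inf_\cA\cJ\le\cJ(u,X)+\E\Big[\one_F\Big(\sup_{|z-y|\le1}Q(\tau,z;v)-Q^1\Big)\Big].
\end{equation}

Now let $y\to+\infty$ in case 1 of Hypothesis \ref{hyp:inf}, and $|y|\to\infty$ in case 2. The inverse flows are jointly continuous, so the states of $v$ started from such $z$ leave every compact set, uniformly in time. In case 1 the flows preserve order. Hence the states tend to $+\infty$, and the costs are bounded above by those of the trajectory started from $0$. In case 2 the costs are bounded above by assumption. By Fatou's lemma, the supremum in \eqref{eq:y} may be replaced by
\[
\int_\tau^Tf_\infty(s,v_s)\,ds+\psi_*,\qquad f_\infty(s,a):=\inf_zf(s,z,a).
\]

Let $(a_i)$ be dense in $U$. Then $\min_{i\le j}f_\infty(s,a_i)$ decreases to $f_*(s)$. For each $j$, a progressively measurable minimizer is a $ds\,dP$-a.e.\ limit of simple controls with values in $\{a_1,\dots,a_j\}$. By Fatou's lemma and monotone convergence, the last display may in turn be replaced by $Q_*$. Letting $R\to\infty$ proves \eqref{eq:improve}, and hence \eqref{eq:explicit}.

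In case a), apply \eqref{eq:improve} to an optimal pair. Since $Q_*<Q^1$ a.s., we get $P(\cE)=0$. In case b), $Q_*=-\infty$, and \eqref{eq:improve} again gives $P(\cE)=0$.
\end{proof}

\begin{rmk}
\begin{itemize}
\item[i)] Take $n=d=1$, $U=\R$, $b=r_sx+(\tilde r_s-r_s)u$, $\sigma=u$, $f=a_0u^2$ with $a_0>0$, and $\psi=-x\exp(-\int_0^Tr_s\,ds)$. The square-integrable controls with a continuous forward solution and integrable cost form a class stable under switching, because the forward integral is linear and random constants factor out of it. So Theorem \ref{th:conv} contains \cite[Theorem 4.5]{LPR} for bounded rates and continuous wealth.
\item[ii)] Hypothesis $(\mathbf C)$ cannot be omitted. If $U$ is a single point and $\cG_0$ contains the whole path of $B$, then an optimal control exists and $V^0=0$ before $T$, while $V$ depends on $x$ in general.
\item[iii)] The condition on $\psi$ in a) cannot be omitted either. For $dX=u\,d^-B$, $U=[-1,1]$, $x=0$, $f=0$ and $\psi(y)=\max(-y,0)$, the control $0$ is optimal in every filtration.
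\end{itemize}
\end{rmk}

The theorem gives a nonlinear and quantitative form of the Bichteler--Dellacherie criterion.

\begin{cor}
Assume $(\mathbf H)$ and $(\mathbf C)$, and let $U$ be compact. Then
\[
\lim_{R\to\infty}\ \sup_{u\text{ simple}}P(|X_T|>R)=P(\cE).
\]
\end{cor}

\begin{proof}
Apply \eqref{eq:explicit} to the simple controls, with $f=0$ and a compactly supported continuous $\psi$ such that $\one_{K_R}\le\psi\le1$. This gives $\inf_uP(|X_T|\le R)\le P(\cE^c)$ for every $R$. On the other hand, $|A|_{S_k}\le k$ and Gronwall's inequality bound $\E|X_{S_k}|^2$ uniformly in $u$. So the limit is at most $P(S_k<T)$, which decreases to $P(\cE)$.
\end{proof}

For the cost used in \cite{LPR}, the semimartingale property alone does not guarantee an optimal control. Take $t=0$, $r=\tilde r=0$, $\gamma=1$, and enlarge $\bF$ by $B_T$, so that $\alpha_s=(B_T-B_s)/(T-s)$. The control $\alpha\one_{[0,T']}/(2a_0)$ has expected cost $-x-(4a_0)^{-1}\log(T/(T-T'))$, which tends to $-\infty$ as $T'\uparrow T$. With compact constraints we do get an equivalence. Let $\bar\cA$ be the set of pairs with integrable cost that are limits of simple pairs, the controls converging in $ds\,dP$-measure and the states uniformly in probability.

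\begin{cor}\label{cor:iff}
Assume $(\mathbf H)$, with $n=1$, $b$ affine in $(x,u)$ and $\sigma=u^\top$. Let $U\subset\R^d$ be compact and convex with nonempty interior. Let $f=f(u)$ be convex, and let $\psi$ be deterministic, convex, strictly decreasing and bounded below. Then $\cJ$ attains its infimum on $\bar\cA$ if and only if $B$ is a $\bG$-semimartingale on $[t,T]$.
\end{cor}

\begin{proof}
Hypotheses $(\mathbf C)$ and \ref{hyp:inf} hold, and $\bar\cA$ is stable under switching by continuity of the flows. So necessity follows from Theorem \ref{th:conv}.

Suppose that $B$ is a semimartingale, and take a finite measure equivalent to $(ds+d|A|)\,dP$ on the predictable sets. The It\^o solution is affine in the control, and it converges uniformly in probability when the controls converge in this measure. Simple controls are dense, so every predictable control with integrable cost defines an element of $\bar\cA$.

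By Mazur's lemma, every sequence of predictable controls has convex combinations of its tails that converge a.e.\ to a $U$-valued control. Applied to an approximating sequence, this shows that every element of $\bar\cA$ comes from a predictable control. Applied to a minimizing sequence, it gives an optimal control, by convexity and Fatou's lemma.
\end{proof}

\section{Applications to enlargements with an explosion}\label{sec:ex}

In the first example the information drift diverges at a fixed time. In the second, the explosion comes without warning.

\begin{example}
Let $n=d=1$ and $T_1\in(0,T)$. Enlarge $\bF$ initially by
\[
L=\int_0^{T_1}m(s)\,dB_s,\qquad m(s)=\frac1{T_1-s}\exp\Big(-\frac1{2(T_1-s)}\Big).
\]
Wiener integrals are also the signals in \cite[Example 5.1]{LPR}, where $T_1>T$. Here $\int_s^{T_1}m^2=\exp(-1/(T_1-s))$. The classical formula for the information drift \cite{Jeulin} gives
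\[
\alpha_s=\frac{m(s)\int_s^{T_1}m\,dB}{\int_s^{T_1}m^2}=\frac{N_s}{T_1-s},\qquad s<T_1,
\]
where each $N_s$ is standard Gaussian. For any event $F$ of positive probability, $\E(\one_F|N_s|)$ is bounded below by a positive constant, uniformly in $s$. So for $t<T_1$ the integral $\int_t^{T_1}|\alpha_s|\,ds$ is bounded on no such event, and it is infinite a.s. Thus $I(t)=[t,T_1)$ for $t<T_1$. From $T_1$ on, the two filtrations agree.

Consider $dX=u\,d^-B$ with $U=[1,2]$, $f=u^2$ and $\psi=x^2$. A classical solution of the HJB equation is
\[
G(s,x)=T_1-s\quad(s<T_1),\qquad G(s,x)=x^2+2(T-s)\quad(s\ge T_1),
\]
and $u^*\equiv1$ satisfies \eqref{eq:argmin}. For $t<T_1$, only the index with $t_i<T_1\le t_{i+1}$ contributes to \eqref{eq:c}. By Theorem \ref{th:ver}.c), its term is
\[
\inf_{\xi,a}\E\big[Y_{T_1}^2+2a^2(t_{i+1}-T_1)\big]+2(T-t_{i+1}).
\]
This is at least $2(T-T_1)$, and with $\xi=0$ and $a=1$ it approaches that number as the mesh tends to zero. Therefore
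\[
V(t,x)=(T_1-t)+2(T-T_1),\qquad t<T_1 .
\]
Without the signal the value is $x^2+2(T-t)$. One Gaussian variable thus removes the effect of the initial state and of all the noise before $T_1$, although the volatility can never be switched off.
\end{example}

\begin{example}
Let $T_*$ be exponential with rate $\varrho$ and independent of $B$. Suppose that the controller observes $B$ as time passes and learns its entire path at time $T_*$. Then $B_{\cdot\wedge T_*}$ is a $\bG$-martingale. After $T_*$ the increments of $B$ are known in advance and have infinite variation, so $B$ is a semimartingale on no later interval. Hence $I(0)=[0,T_*\wedge T]$ and $\cE(0)=\{T_*<T\}$. Up to $T_*$, every simple control agrees with an $\bF$-adapted one.

Take any equation satisfying $(\mathbf H)$ and $(\mathbf C)$, with deterministic costs satisfying Hypothesis \ref{hyp:inf}. Formula \eqref{eq:explicit} gives
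\begin{align*}
V(0,x)={}&\inf_u\E\Big(\int_0^Te^{-\varrho s}f(s,X_s,u_s)\,ds+e^{-\varrho T}\psi(X_T)\Big)\\
&+\int_0^T(1-e^{-\varrho s})f_*(s)\,ds+(1-e^{-\varrho T})\psi_*,
\end{align*}
where the infimum is over $\bF$-adapted simple controls. So, while waiting for the leak, the insider solves the uninformed problem with discount rate $\varrho$. For bounded costs the value is finite. Yet if $\psi$ does not attain its infimum, no class stable under switching contains an optimal control, however small $\varrho>0$ is.
\end{example}

\end{document}
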